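# From Semi-G-normal to G-normal: Feedback Graphs and the Cost of a Finite Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Kulperger and Yu represented semi-$G$-normal vectors by two kinds of volatility models $Y_t=\sigma_t\epsilon_t$: models without feedback give semi-sequential independence, and models with feedback from the whole past give sequential independence. We study what lies between, for scalar Gaussian noise and volatilities in $[\underline\sigma,\overline\sigma]$ with $0<\underline\sigma<\overline\sigma$.

First, we classify the upper expectations generated by all feedback graphs and find exactly which graphs represent each order of independence. First-order hidden Markov models with feedback already represent sequential independence. This answers a question of those authors and refutes a condition they conjectured.

Second, we let $\sigma_t$ depend only on $t$ and the last $m$ observations, and consider normalized sums of $n$ terms. If $m$ stays below an explicit multiple of $\log n$, the limit is semi-$G$-normal. For each test function in $C_{\mathrm{l.Lip}}$ that is neither convex nor concave, the $G$-normal value is reached if and only if $m/\log n\to\infty$. If the function also has a continuous third derivative of polynomial growth and $\log n\ll m=n^{o(1)}$, we find the loss to first order: each end of the variance interval moves inward by an explicit multiple of $(\log n)/m$.

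## 1 Introduction

A sublinear expectation is easiest to interpret when it is written as the upper envelope of a family of classical models. This paper asks which dependence such a family must contain.

### 1.1 The representation theorem and related work

The main theorem of Li, Kulperger and Yu (2021, Section 3.7), referred to below as LKY, concerns semi-$G$-normal variables $W_1,\dots,W_n$. It states that
$$
\hat{\mathbb E}[\varphi(W_1,\dots,W_n)]=\max_{\sigma}E[\varphi(\sigma_1\epsilon_1,\dots,\sigma_n\epsilon_n)].\tag{1.1}
$$
Under semi-sequential independence, $\sigma$ is independent of the noise. Under sequential independence, $\sigma_t$ may use all previous observations. Normalized sums are semi-$G$-normal in the first case and asymptotically $G$-normal in the second.

The recent account in Li, Yu and Kulperger (2026) describes the same two structures. Li and Zong (2021) treat sequential independence through kernels depending on the whole past. The $G$-normal limit under full feedback is studied by Dolinsky, Nutz and Soner (2012) and Rokhlin (2015), with rates in Fang et al. (2019) and Song (2026).

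Restricted memory has been studied in other settings. Kara and Yüksel (2022) prove near-optimality of finite windows in partially observed control under filter stability; a running sum has no such forgetting property. Braverman, Garg and Woodruff (2020) and Braverman, Garg and Zamir (2021) show that approximating the majority of $n$ coins requires order $\log n$ bits of noiseless memory. In our problem the memory is noisy, and writing to it disturbs the sum being controlled. We know of no earlier threshold or first-order formula for this problem.

### 1.2 Three questions

- **Q1.** What replaces (1.1) for an arbitrary order of independence, and which graphs give the same envelope?
- **Q2.** Which independence structure, if any, belongs to first-order hidden Markov models with feedback? This is asked in Section 5.3 of LKY.
- **Q3.** Without a hidden state, how many recent observations must the volatility see to produce the $G$-normal limit?

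### 1.3 Main tools and results

Theorem 3.2 answers Q1 and, for $0<\underline\sigma<\overline\sigma$, contains (1.1) as its two extreme cases. Corollary 4.1 answers Q2. Theorem 3.3, the principal result, answers Q3.

The common idea is that a volatility can carry a message, as controls do in Witsenhausen (1968). A hidden state carries it at no cost in its low-order digits, a device going back to Bismut (1973) and Sandell and Athans (1974). An observation carries it through a noisy channel. We show that a nearly optimal window model must send about $\frac12\log n$ nats through this channel every $m$ steps. The price is determined by the capacity per unit cost of Verdú (1990).

Our lower bound on information adapts the spread argument of Paterson et al. (2009) and combines it with the change of measure used in strong converses (Wolfowitz, 1957). Our code has a confirmation phase in the spirit of Yamamoto and Itoh (1979).

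Section 2 gives the settings and Section 3 the main results. Sections 4 and 5 discuss applications and remaining questions. The longer proofs are in Section 6.

## 2 Basic settings

### 2.1 Distributions and independence

Throughout, $\Sigma=[\underline\sigma,\overline\sigma]$ with $0<\underline\sigma<\overline\sigma$, and logarithms are natural. We write $\hat{\mathbb E}$ for a sublinear expectation and $E$ for a classical one.

The space $C_{\mathrm{l.Lip}}$ consists of the functions satisfying $|\varphi(x)-\varphi(y)|\le C(1+|x|^q+|y|^q)|x-y|$ for some $C,q$. The space $C^3_{\mathrm{pol}}$ consists of the $C^3$ functions on $\mathbb R$ whose third derivative has polynomial growth.

Following Peng (2019), we write $\xi\dashrightarrow\eta$ if
$$
\hat{\mathbb E}[\varphi(\xi,\eta)]=\hat{\mathbb E}\big[\hat{\mathbb E}[\varphi(x,\eta)]_{x=\xi}\big]\qquad\text{for all }\varphi\in C_{\mathrm{l.Lip}}.
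$$
A list is *sequentially independent* if this relation holds between each initial segment and the next entry.

A variable $V$ is *maximal* on $\Sigma$ if $\hat{\mathbb E}[\varphi(V)]=\max_\Sigma\varphi$. If $\epsilon\sim N(0,1)$ and $V\dashrightarrow\epsilon$, then $W=V\epsilon$ is *semi-$G$-normal*, and
$$\hat{\mathbb E}[\varphi(W)]=\max_{\sigma\in\Sigma}E[\varphi(\sigma\epsilon)].$$
Variables $W_t=V_t\epsilon_t$ are *semi-sequentially independent* if the list $V_1,\dots,V_n,\epsilon_1,\dots,\epsilon_n$ is sequentially independent. Finally, $W^G$ denotes a $G$-normal variable with variance interval $[\underline\sigma^2,\overline\sigma^2]$.

### 2.2 Three known results

**(K1) Control representation** (Denis, Hu and Peng, 2011; Peng, 2019). Let $\xi$ be $G$-normal with variance interval $[v_-,v_+]$, and let $\varphi\in C_{\mathrm{l.Lip}}(\mathbb R)$. Then
$$
u(\tau,x):=\hat{\mathbb E}[\varphi(x+\sqrt{1-\tau}\,\xi)]=\sup_\varsigma E\Big[\varphi\Big(x+\int_\tau^1\varsigma\,dB\Big)\Big].
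$$
Here $B$ is a Brownian motion, and $\varsigma\ge0$ is progressively measurable with $\varsigma^2\in[v_-,v_+]$. The function $u$ is a continuous viscosity solution of $u_\tau+\frac12(v_+u_{xx}^+-v_-u_{xx}^-)=0$.

**(K2) Interior regularity** (Krylov, 1987; Wang, 1992). There are $\alpha\in(0,1)$ and $C$, depending only on $\Sigma$, with the following property. Let $F$ be convex, with $F(0)=0$ and slopes in $[\underline\sigma^2/2,\overline\sigma^2/2]$. Let $v$ be a bounded continuous viscosity solution of $v_\tau+F(v_{xx})=0$ on $\mathcal C_r=[\tau_0,\tau_0+r^2)\times(x_0-r,x_0+r)$. Then $v$ is $C^{1,2}$ and
$$
r^2\sup_{\mathcal C_{r/2}}|v_{xx}|+r^{2+\alpha}[v_{xx}]_{\alpha;\mathcal C_{r/2}}\le C\sup_{\mathcal C_r}|v|.
$$
The Hölder seminorm uses the distance $|x-x'|+|\tau-\tau'|^{1/2}$.

**(K3) Coding with an input constraint** (Gallager, 1968, Chapter 7). Consider a memoryless channel with inputs $0,1$ and real output. Let $\mathcal I(\beta)$ be the mutual information when the input is $1$ with probability $\beta$. Suppose $0<R_0<\mathcal I(\beta)$ and $\beta'>\beta$. For large $l$ there are codes of length $l$ with at least $e^{R_0l}$ words, each containing at most $\beta'l$ ones, whose maximal error probability tends to zero as $l\to\infty$.

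## 3 Main results: representations with restricted feedback

### 3.1 Setup: volatility models on a graph

Let $\epsilon_1,\epsilon_2,\dots$ be classically i.i.d. $N(0,1)$, let $\zeta$ be an independent uniform variable, and put $Y_t=\sigma_t\epsilon_t$.

**Definition 3.1.** A *feedback graph* $\Gamma$ is given by sets $A_t,O_t\subset\{1,\dots,t-1\}$ for $t\le n$. Its edges are $\sigma_i\to\sigma_t$ for $i\in A_t$, $Y_i\to\sigma_t$ for $i\in O_t$, and $\sigma_t\to Y_t$. A *$\Gamma$-model* has
$$\sigma_t=f_t(\zeta,\sigma_{A_t},Y_{O_t})$$
with Borel $\Sigma$-valued $f_t$. The *envelope* $\mathcal E_\Gamma[\varphi]$ is the supremum of $E[\varphi(Y_1,\dots,Y_n)]$ over these models, for $\varphi\in C_{\mathrm{l.Lip}}(\mathbb R^n)$. The *information sets* are defined recursively by
$$I_t=O_t\cup\bigcup_{i\in A_t}I_i .$$

Thus $i\in I_t$ when some directed path from $Y_i$ to $\sigma_t$ passes through volatility vertices only.

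### 3.2 Representations under every order of independence

**Theorem 3.2 (Classification).**

**(a)** For every feedback graph,
$$\mathcal E_\Gamma[\varphi]=\sup\{E[\varphi(Y_1,\dots,Y_n)]:\ \sigma_t=f_t(Y_{I_t}),\ f_t\text{ Borel and }\Sigma\text{-valued}\}.\tag{3.1}$$
The supremum defining $\mathcal E_\Gamma$ is unchanged if each $\sigma_t$ is required to take finitely many values.

**(b)** $\mathcal E_\Gamma\le\mathcal E_{\Gamma'}$ if and only if $I_t\subset I'_t$ for all $t$. Hence there are exactly $2^{n(n-1)/2}$ envelopes.

**(c)** Suppose the $2n$ variables $V_t,\epsilon_t$ are sequentially independent in some order in which each $V_t$ precedes $\epsilon_t$. Label them so that the $\epsilon_t$ appear in increasing order, and let $d_t$ be the number of noises preceding $V_t$. Then
$$\hat{\mathbb E}[\varphi(W_1,\dots,W_n)]=\mathcal E_\Gamma[\varphi]\ \text{ for all }\varphi
\quad\Longleftrightarrow\quad I_t=\{1,\dots,d_t\}\ \text{ for all }t.$$
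In this case the supremum in (3.1) is attained. Exactly $n!$ envelopes arise in this way. The same equivalence holds under $W_1\dashrightarrow\cdots\dashrightarrow W_n$, with $d_t=t-1$.

**(d)** Let $i<j$. Under $\mathcal E_\Gamma$, the pair $(Y_i,Y_j)$ is distributed as a sequentially independent semi-$G$-normal pair if and only if $i\in I_j$. It is distributed as a semi-sequentially independent pair if and only if there is no directed path from $Y_i$ to $\sigma_j$.

The families $\mathcal S_n,\mathcal L_n,\mathcal L_n^*$ of LKY correspond to the graphs with all hidden edges, all feedback edges, and both. Their theorem is the case $d_t=0$ together with the case $d_t=t-1$.

### 3.3 Representations with a finite window

For $m\ge1$, let $\mathcal L_{n,m}$ be the family of models
$$\sigma_t=f_t(Y_{t-m},\dots,Y_{t-1}),\qquad t\le n,$$
where nonpositive indices are omitted. The Borel $\Sigma$-valued rules $f_t$ may depend on $t$ and $n$. Put
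$$\mathcal E_{n,m}[\varphi]=\sup_{\mathcal L_{n,m}}E\Big[\varphi\Big(\frac1{\sqrt n}\sum_{t=1}^nY_t\Big)\Big].$$

The relative entropy of $N(0,\sigma^2)$ with respect to $N(0,s^2)$ is
$$D(\sigma\|s)=\frac12\Big(\frac{\sigma^2}{s^2}-1-\log\frac{\sigma^2}{s^2}\Big).$$
Define
$$
D_0=\min_{s\in\Sigma}\max_{\sigma\in\Sigma}D(\sigma\|s),\qquad
\kappa_+=\frac{\overline\sigma^2-\underline\sigma^2}{D(\underline\sigma\|\overline\sigma)},\qquad
\kappa_-=\frac{\overline\sigma^2-\underline\sigma^2}{D(\overline\sigma\|\underline\sigma)}.
$$
Fix $\theta_0>0$ with $(\kappa_++\kappa_-)\theta_0<\overline\sigma^2-\underline\sigma^2$. For $0\le\theta\le\theta_0$, let $W^G_\theta$ be $G$-normal with variance interval
$$[\underline\sigma^2+\kappa_-\theta,\ \overline\sigma^2-\kappa_+\theta].\tag{3.2}$$

**Theorem 3.3 (The cost of a finite window).** Let $m=m_n\ge1$ and $\varphi\in C_{\mathrm{l.Lip}}(\mathbb R)$.

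**(i)** If $\limsup m/\log n<1/(2D_0)$, then $\mathcal E_{n,m}[\varphi]\to\hat{\mathbb E}[\varphi(W)]$.

**(ii)** If $\varphi$ is neither convex nor concave, then
$$\mathcal E_{n,m}[\varphi]\to\hat{\mathbb E}[\varphi(W^G)]\quad\Longleftrightarrow\quad \frac m{\log n}\to\infty .$$

**(iii)** Suppose $\varphi\in C^3_{\mathrm{pol}}$ is neither convex nor concave, $m/\log n\to\infty$ and $m=n^{o(1)}$. Then
$$\mathcal E_{n,m}[\varphi]=\hat{\mathbb E}[\varphi(W^G_{\theta_n})]+o(\theta_n),\qquad \theta_n=\frac{\log n}{2m}.\tag{3.3}$$
Moreover, there are $c,C>0$ such that, for $0\le\theta<\theta'\le\theta_0$,
$$c(\theta'-\theta)\le\hat{\mathbb E}[\varphi(W^G_\theta)]-\hat{\mathbb E}[\varphi(W^G_{\theta'})]\le C(\theta'-\theta).\tag{3.4}$$

These statements also hold along subsequences of $n$.

**Remark 3.3.1.** By (3.4), the loss in (iii) has exact order $(\log n)/m$, and (3.3) fails if the factor $1/2$ in $\theta_n$ is changed.

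**Remark 3.3.2.** Convex and concave functions must be excluded from (ii). For them a constant volatility attains the $G$-normal value, so no memory is needed.

## 4 Applications

### 4.1 Which independence belongs to hidden Markov models with feedback?

LKY conjecture that an independence structure for the first-order graph $A_t=O_t=\{t-1\}$, $t\ge2$, must make $W_1,W_3$ semi-sequentially independent. We read the graph as in Definition 3.1, with unrestricted Borel transition rules.

**Corollary 4.1.** The envelope of this graph is exactly that of $W_1\dashrightarrow\cdots\dashrightarrow W_n$. For $n\ge3$, its first and third coordinates are sequentially independent and are not semi-sequentially independent.

*Proof.* The recursion gives $I_t=\{1,\dots,t-1\}$. Apply Theorem 3.2(c) and (d). ∎

So the structure they ask for exists, but it violates the conjectured condition. Two incoming edges per volatility suffice in (1.1), with a supremum in place of the maximum.

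### 4.2 How much memory does skewness need?

Take $\varphi(x)=x^3$, for which $\hat{\mathbb E}[W^3]=0<\hat{\mathbb E}[(W^G)^3]$ (see LKY, Section 4.1). One feedback edge creates skewness in a sum of two terms. By Theorem 3.3(i), no fixed window preserves it in the limit.

For $m=\lceil c\log n\rceil$, part (ii) shows that all limit points of $\mathcal E_{n,m}[\varphi]$ lie strictly below the $G$-normal value. They are positive when $c$ is large, since otherwise a diagonal subsequence with $c\to\infty$ would contradict (ii). Hence there is an intermediate regime.

As a numerical example, take $\Sigma=[1,2]$. In the range of (iii), the effective variance interval is approximately
$$\Big[1+1.86\,\frac{\log n}m,\ \ 4-4.71\,\frac{\log n}m\Big].$$

## 5 Conclusions and extensions

The envelope of a graph depends exactly on which observations reach each volatility directly or through hidden states. Without hidden states, the passage from semi-$G$-normal to $G$-normal occurs at windows of logarithmic length.

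We have not identified the limit for $m\sim c\log n$ when $c\ge1/(2D_0)$, and we do not claim that the constant in Theorem 3.3(i) is optimal. We also leave open the expansion (3.3) for polynomially long windows, the case $\underline\sigma=0$, and vector observations.

## 6 Proofs

Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the model.

### 6.1 Proofs in Section 3.2

The $N(0,\sigma^2)$ density $p_\sigma$ satisfies
$$(\underline\sigma/\overline\sigma)\,p_{\underline\sigma}\le p_\sigma\le(\overline\sigma/\underline\sigma)\,p_{\overline\sigma},\qquad\sigma\in\Sigma.\tag{6.1}$$

*Proof of Theorem 3.2(a).* In a $\Gamma$-model, induction shows that $\sigma_t$ is a Borel function of $(\zeta,Y_{I_t})$. Conditioning on $\zeta$ gives "$\le$".

Conversely, fix rules $f_t(y_{I_t})$. Take increasing finite partitions of $\mathbb R$ that generate the Borel sets. By martingale convergence under a Gaussian measure, there are $\Sigma$-valued functions $f_t^k\to f_t$ almost everywhere that depend only on the cells of the $k$-th partition containing $y_i$, $i\in I_t$. By moving their finitely many values by at most $1/k$ within $\Sigma$, we make each $f_t^k$ injective as a function of these cells.

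Now $\sigma_t=f_t^k(Y_{I_t})$ is a $\Gamma$-model, because the required cells can be read from $Y_{O_t}$ and $\sigma_{A_t}$. Its joint density $\prod_tp_{f_t^k(y_{I_t})}(y_t)$ converges almost everywhere to that of the given rules. Dominated convergence, using (6.1), proves "$\ge$" and the last assertion. ∎

*Proof of (b).* Sufficiency follows from (a). For necessity, suppose $i\in I_j\setminus I_j'$. In (3.1) for $\Gamma$, take $\sigma_i=\overline\sigma$, and take $\sigma_j=\overline\sigma$ if $Y_i>0$ and $\sigma_j=\underline\sigma$ otherwise. This gives
$$E[Y_iY_j^2]=c_*:=\overline\sigma(\overline\sigma^2-\underline\sigma^2)/\sqrt{2\pi}.$$

Consider instead any rules in (3.1) for $\Gamma'$. Given $Y_1,\dots,Y_{i-1},|Y_i|$, the sign of $Y_i$ is fair. For both signs, $\sigma_j$ is the same function of $(Y_{i+1},\dots,Y_{j-1})$. By (6.1), the two conditional laws of this vector share a common part of mass $(\underline\sigma/\overline\sigma)^{j-i-1}$. Therefore
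$$E[Y_iY_j^2]\le\tfrac12E|Y_i|\,(\overline\sigma^2-\underline\sigma^2)\big(1-(\underline\sigma/\overline\sigma)^{j-i-1}\big)\le c_*\big(1-(\underline\sigma/\overline\sigma)^{j-i-1}\big).\tag{6.2}$$
Thus $\mathcal E_\Gamma\not\le\mathcal E_{\Gamma'}$. Every choice of sets $I_t\subset\{1,\dots,t-1\}$ occurs, by taking $A_t=\varnothing$. This gives the count. ∎

*Proof of (c).* Write $\varphi(v_1e_1,\dots,v_ne_n)$ as a function $\psi_{2n}$ of its $2n$ arguments in the given order. Obtain $\psi_{k-1}$ from $\psi_k$ by eliminating the last argument: maximize over $\Sigma$ if it is a $v$, and integrate against $N(0,1)$ if it is an $e$. Both operations preserve $C_{\mathrm{l.Lip}}$. Sequential independence gives $\hat{\mathbb E}[\varphi(W_1,\dots,W_n)]=\psi_0$.

Substitute classical variables, with each $\sigma_t$ a function of $\epsilon_1,\dots,\epsilon_{d_t}$. The entries preceding $\epsilon_i$ are then functions of $\epsilon_1,\dots,\epsilon_{i-1}$. Hence $E\psi_k=E\psi_{k-1}$ at a noise position, and $E\psi_k\le E\psi_{k-1}$ at a volatility position. Choosing the smallest maximizer, which is Borel, gives equality throughout. So $\psi_0$ is the maximum over these rules.

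Since $\sigma_t>0$, induction shows that $(\epsilon_1,\dots,\epsilon_d)$ and $(Y_1,\dots,Y_d)$ generate the same $\sigma$-field, whether the rules are written in terms of past noises or past observations. Thus $\psi_0$ is the attained supremum (3.1) with $I_t=\{1,\dots,d_t\}$. The converse follows from (b).

Every sequence with $0\le d_t<t$ comes from an order, and there are $n!$ such sequences. Finally, $W_1\dashrightarrow\cdots\dashrightarrow W_n$ gives the same recursion as the order $V_1,\epsilon_1,\dots,V_n,\epsilon_n$. ∎

*Proof of (d).* Conditioning at date $j$ and then at date $i$ bounds $E\psi(Y_i,Y_j)$ by its value under sequential independence. If $i\in I_j$, this bound is attained in (3.1) by a constant $\sigma_i$ and a Borel maximizer $\sigma_j(Y_i)$. If $i\notin I_j$, then (6.2) excludes equality for $\psi(x,y)=xy^2$.

If there is no path from $Y_i$ to $\sigma_j$, then $(\sigma_i,\sigma_j)$ is independent of $(\epsilon_i,\epsilon_j)$. The envelope of the pair is then $\max_{v,v'\in\Sigma}E\psi(v\epsilon_i,v'\epsilon_j)$, the semi-sequential value.

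If a path exists, there are $i=i_0<\dots<i_r=j$ with $i_{l-1}\in I_{i_l}$. Set $\sigma_i=\overline\sigma$. Set $\sigma_{i_1}=\overline\sigma$ when $Y_i>0$, and for $l\ge2$ set $\sigma_{i_l}=\overline\sigma$ when $|Y_{i_{l-1}}|>1$. Use $\underline\sigma$ in all other cases. Then
$$E[Y_iY_j^2]=c_*\big(P(\overline\sigma|\epsilon_1|>1)-P(\underline\sigma|\epsilon_1|>1)\big)^{r-1}>0,$$
whereas the semi-sequential value is zero. ∎

### 6.2 Preparation: estimates for the G-heat equation

Let $u^\theta$ be the function in (K1) for the interval (3.2), and write its equation as $u^\theta_\tau+G_\theta(u^\theta_{xx})=0$. Let $(s(a),\kappa(a))$ equal $(\overline\sigma,\kappa_+)$ for $a\ge0$ and $(\underline\sigma,\kappa_-)$ for $a<0$. For $\sigma\in\Sigma$,
$$H_\theta(\sigma,a):=\tfrac12\sigma^2a-G_\theta(a)=\tfrac12|a|\big(\kappa(a)\theta-|\sigma^2-s(a)^2|\big).\tag{6.3}$$
The function $D(\sigma\|s)$ is convex in $\sigma^2$ and vanishes at $\sigma=s$. Comparing it with its chord gives
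$$H_\theta(\sigma,a)\le\tfrac12\kappa(a)|a|\big(\theta-D(\sigma\|s(a))\big),\quad\text{with equality if }\sigma\in\{\underline\sigma,\overline\sigma\}.\tag{6.4}$$

**Lemma 6.1.** Suppose either $\varphi\in C_{\mathrm{l.Lip}}$ and $T<1$, or $\varphi\in C^3_{\mathrm{pol}}$ and $T=1$. For some $C,q$, uniformly in $\theta\le\theta_0$ and $\tau,\tau'\in[0,T]$, we have $|u^\theta_{xx}(\tau,x)|\le C(1+|x|)^q$ and
$$|u^\theta_{xx}(\tau,x)-u^\theta_{xx}(\tau',x')|\le C(1+|x|+|x'|)^q\big(|x-x'|+|\tau-\tau'|^{1/2}\big)^\alpha .$$

*Proof.* The first case follows from (K2) with a fixed radius, since $u^\theta$ has polynomial growth uniformly in $\theta$.

In the second case, fix $(\tau_0,x_0)$ with $\tau_0<1$. Put $r=\sqrt{1-\tau_0}$, $a=\varphi''(x_0)$ and
$$\Pi(\tau,x)=\varphi(x_0)+\varphi'(x_0)(x-x_0)+\tfrac12a(x-x_0)^2+G_\theta(a)(1-\tau).$$
By (K1) and Taylor's formula, $|u^\theta-\Pi|\le C(1+|x_0|)^qr^3$ on $\mathcal C_r$. Apply (K2) to $u^\theta-\Pi$ with $F(b)=G_\theta(a+b)-G_\theta(a)$. Up to the polynomial weight, this gives
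$$|u^\theta_{xx}-\varphi''(x_0)|\le Cr,\qquad [u^\theta_{xx}]_\alpha\le C\qquad\text{on }\mathcal C_{r/2}.$$

Take two points at parabolic distance $d$, and let $(\tau_0,x_0)$ be the earlier one. If $d<r/2$, use the second bound. Otherwise apply the first bound at each point and use the weighted Lipschitz continuity of $\varphi''$. This bounds the difference by $Cd$ times the weight, which suffices after increasing $q$. ∎

Let $X(\tau)=\int_0^\tau\varsigma\,dB$, where $\varsigma$ is $\Sigma$-valued and progressively measurable for a filtration $(\mathcal B_\tau)$ in which $B$ is a Brownian motion. The increments of $X$ are sub-Gaussian, with variance proxy $\overline\sigma^2$ times the elapsed time. In either case of Lemma 6.1, Itô's formula gives
$$E[u^\theta(T,X(T))]-u^\theta(0,0)=E\int_0^TH_\theta\big(\varsigma_\tau,u^\theta_{xx}(\tau,X(\tau))\big)\,d\tau.\tag{6.5}$$
Since $H_0\le0$, letting $T\uparrow1$ shows that for every $\varphi\in C_{\mathrm{l.Lip}}$ the *regret* satisfies
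$$R:=u^0(0,0)-E\varphi(X(1))=E\int_0^1\big|H_0\big(\varsigma_\tau,u^0_{xx}(\tau,X(\tau))\big)\big|\,d\tau\ge0.\tag{6.6}$$

We embed each discrete model by setting $\epsilon_t=\sqrt n(B_{t/n}-B_{(t-1)/n})$ and $\varsigma_\tau=\sigma_{\lceil n\tau\rceil}$. Then $X(t/n)=n^{-1/2}\sum_{i\le t}Y_i$.

**Lemma 6.2.** For $A,\rho>0$ there is $c>0$ such that, for all $\tau<\tau'\le1$ and $x\in\mathbb R$,
$$P\big(|X(\tau')-x|<\rho\mid\mathcal B_\tau\big)\ge c\quad\text{on }\{|x-X(\tau)|\le A(\tau'-\tau)\}.$$

*Proof.* Let $f(y)=z^3$ with $z=(\rho^2-y^2)^+$. For $|b|\le A$ and $\sigma\in\Sigma$,
$$\lambda f-bf'+\tfrac12\sigma^2f''\ge z\big[\lambda z^2-(6A\rho+15\overline\sigma^2)z+12\underline\sigma^2\rho^2\big].$$
This is nonnegative for a large $\lambda$. With $b=(x-X(\tau))/(\tau'-\tau)$, the process $e^{\lambda v}f(X(\tau+v)-X(\tau)-bv)$ is therefore a submartingale in $v$. The claim follows with $c=e^{-\lambda}$. ∎

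*Proof of (3.4).* If $\varsigma^2$ lies in the interval (3.2) for $\theta$, then $H_{\theta'}(\varsigma,a)\le C(\theta'-\theta)|a|$. Now (6.5) and (K1) give the upper bound, for every $\varphi\in C^3_{\mathrm{pol}}$.

If $\varsigma^2$ lies in the interval for $\theta'$, then $H_\theta(\varsigma,a)\le-c(\theta'-\theta)|a|$. As $\varphi''\not\equiv0$, Lemmas 6.1 and 6.2 give $E\int_0^1|u^\theta_{xx}(\tau,X(\tau))|\,d\tau\ge c$, uniformly in $\theta$ and $\varsigma$. This proves the lower bound. ∎

### 6.3 Preparation: the information a window must carry

In this subsection $m=n^{o(1)}$, and all models belong to $\mathcal L_{n,m}$. Put
$$K=\lfloor n/m\rfloor,\qquad h=\sqrt{m/n},\qquad \tau_k=kh^2,$$
so that $1/2\le Kh^2\le1$ for large $n$.

Block $k$ consists of the dates $(k-1)m+1,\dots,km$. Let $Z_k$ be its vector of observations, with $Z_0$ empty, and let $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$. All volatilities and observations after block $k$ are functions of $Z_k$ and later noise. We call this the Markov property.

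Fix $\nu\in(0,1/2)$. For $s\in\Sigma$, define
$$D_k(s)=\sum_{t\in\text{block }k}D(\sigma_t\|s),\qquad Q_k(s)=\{D_k(s)\le(\tfrac12-\nu)\log n\}.$$
With sums taken over block $k$, we have
$$E\Big[\Big(\sum(\sigma_t-s)\epsilon_t\Big)^2+\Big(\sum(\sigma_t^2/s^2-1)(\epsilon_t^2-1)\Big)^2;\ Q_k(s)\Big]\le C\log n.\tag{6.7}$$
To see this, retain a date only if the running total of $D(\sigma_t\|s)$ in the block, including that date, is at most $\log n$. This condition is predictable and changes nothing on $Q_k(s)$. Then use orthogonality and $(\sigma-s)^2\le CD(\sigma\|s)$.

**Lemma 6.3.** Fix $\eta,C_0>0$ and $J\in\mathbb N$. Let $(N_k,\mathcal F_k)_{k_0\le k\le k_1}$ be a martingale with $EN_{k_1}^2\le C_0$. Suppose $N_k=g_k(\xi,Z_k)$, where $\xi$ is $\mathcal F_{k_0}$-measurable and takes at most $J$ values. Then
$$\frac1K\sum_{k=k_0+1}^{k_1}P\big(|N_k-N_{k-1}|>\eta h,\ Q_k(s)\big)\to0,$$
uniformly in the model, in $s$, in $0\le k_0<k_1\le K$ and in the martingale.

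*Proof.* Put $\omega=\eta h$, $d_k=N_k-N_{k-1}$ and $\mu_k(x)=P(|N_{k-1}-x|\le\omega/2)$.

*Step 1: a moving martingale is spread out.* Let $\psi$ satisfy $\psi(0)=\psi'(0)=0$ and $\psi''=\omega^{-1}\mathbf 1_{[-\omega,\omega]}$. Then $\psi$ is convex, $0\le\psi(y)\le|y|$, and
$$\psi(y+d)-\psi(y)-\psi'(y)d\ge\omega/4\qquad\text{if }|y|\le\omega/2,\ |d|>\omega.$$
Let $N'$ be an independent copy of $N$. Jensen's inequality and the martingale property give
$$E\psi(N_k-N'_k)\ge E\psi(N_k-N'_{k-1})\ge E\psi(N_{k-1}-N'_{k-1})+\frac\omega4E[\mu_k(N_{k-1});|d_k|>\omega].$$
Summing yields $\sum_kE[\mu_k(N_{k-1});|d_k|>\omega]\le8\sqrt{C_0}/\omega$. Also $\sum_kEd_k^2\le C_0$. Hence, for any $A>0$,
$$\frac1K\sum_kP\big(|d_k|>\omega,\ \mu_k(N_{k-1})>Ah\big)\le\frac{16\sqrt{C_0}}{\eta A},\qquad\frac1K\sum_kP(|d_k|>Ah)\le\frac{2C_0}{A^2}.$$
Since $A$ can be taken large, it remains to show, for fixed $A$, that $P(\Omega_k\cap Q_k(s))\to0$ uniformly, where
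$$\Omega_k=\{|d_k|\le Ah,\ \mu_k(N_{k-1})\le Ah\}.$$

*Step 2: change of measure.* Under $\tilde P$, let the first $k-1$ blocks keep their law, and let $Z_k$ be independent of them with i.i.d. $N(0,s^2)$ entries. Given $Z_k$, the variable $N_k$ has at most $J$ possible values. Thus $\Omega_k$ confines $N_{k-1}$ to a union of at most $J(4A/\eta+1)$ intervals of length $\omega/2$. Any such interval that meets $\{\mu_k\le Ah\}$ has probability at most $Ah$ under the law of $N_{k-1}$. Therefore
$$\tilde P(\Omega_k)\le J(4A/\eta+1)Ah.$$

The log-likelihood ratio on $\mathcal F_k$ is
$$\Lambda=\log\frac{dP}{d\tilde P}=D_k(s)+\frac12\sum_{t\in\text{block }k}(\sigma_t^2/s^2-1)(\epsilon_t^2-1).$$
On one hand,
$$P\big(\Omega_k,\ \Lambda\le\tfrac{1-\nu}2\log n\big)\le n^{(1-\nu)/2}\tilde P(\Omega_k)=O(\sqrt m\,n^{-\nu/2})\to0.$$
On the other hand, (6.7) and Chebyshev's inequality give
$$P\big(Q_k(s),\ \Lambda>\tfrac{1-\nu}2\log n\big)\le\frac C{\nu^2\log n}\to0.\qquad∎$$

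**Proposition 6.4.** Let $\varphi\in C_{\mathrm{l.Lip}}$ be neither convex nor concave, and let $\log n\ll m=n^{o(1)}$. For any sequence of models in $\mathcal L_{n,m}$ with regrets $R_n\to0$, and any $s\in\Sigma$,
$$\frac1K\sum_{k=1}^KP(Q_k(s))\to0.$$

*Proof.* Fix $T\in(0,1)$ and write $v=u^0_{xx}$.

*Step 1: nearby positions require different controls.* Since $u^0(\tau,\cdot)\to\varphi$ as $\tau\uparrow1$, there is $\tau_*\in(T,1)$ at which $v(\tau_*,\cdot)$ takes both signs. Choose a component of $\{v(\tau_*,\cdot)>0\}$ and a finite endpoint $x_*$ of it. Let $\delta>0$ be smaller than its length.

Every neighborhood of $(\tau_*,x_*)$ contains a point where $v<0$. Otherwise $u^0$ would solve the linear heat equation with volatility $\overline\sigma$ near that point. Then $v$ would be a nonnegative solution of the same equation, vanishing at $(\tau_*,x_*)$. The strong maximum principle would give $v(\tau_*,x)=0$ for all $x$ near $x_*$, a contradiction.

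If $0<|\Delta|\le\delta$, one of the points $x_*\pm\Delta$ lies in the chosen component. It follows that $v(\tau,x)v(\tau,x+\Delta)<0$ somewhere in $(T,1)\times\mathbb R$.

Fix $\gamma\in(0,\delta)$. By continuity and compactness, there are $c>0$ and finitely many closed squares in $(T,1)\times\mathbb R$ with the following property. For each $\gamma\le|\Delta|\le\delta$, on one of these squares $v(\tau,x)$ and $v(\tau,x+\Delta)$ have opposite signs and modulus at least $c$. On that square, (6.3) gives
$$|H_0(\sigma,v(\tau,x))|+|H_0(\sigma,v(\tau,x+\Delta))|\ge\tfrac c2(\overline\sigma^2-\underline\sigma^2)\qquad\text{for all }\sigma\in\Sigma.\tag{6.8}$$

*Step 2: the window separates nearby positions.* Let $\tau_k\le T$ and $U=X(\tau_k)$. Let $U'$ have the same conditional law as $U$ given $Z_k$, and be conditionally independent of $B$. Put $\Delta=U'-U$. By the Markov property, the processes $(\varsigma_\tau,X(\tau))_{\tau>\tau_k}$ and $(\varsigma_\tau,X(\tau)+\Delta)_{\tau>\tau_k}$ have the same law.

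Use (6.6) for both processes, keeping only the integral over $(T,1)$. Add $U'$ to the filtration at time $\tau_k$, and apply Lemma 6.2 at each time in the square belonging to $\Delta$. With (6.8), this gives, for every $A>0$,
$$2R_n\ge c_{A,\gamma}\,P(\gamma\le|\Delta|\le\delta,\ |U|\le A),\qquad c_{A,\gamma}>0.$$
Since $EU^2\le\overline\sigma^2$, we conclude that, uniformly in such $k$,
$$P(\gamma\le|U-U'|\le\delta)\to0.\tag{6.9}$$

*Step 3: a martingale that follows the sum.* Fix an integer $p$. Divide the first $\lfloor TK\rfloor$ blocks into $p$ consecutive ranges $(k_0,k_1]$, each with $\tau_{k_1}-\tau_{k_0}\le2/p$. Consider one range and put $U=X(\tau_{k_1})$.

Partition $[-p,p]$ into finitely many intervals of length at most $\delta/4$. Let $\xi$ be the midpoint of the interval containing $X(\tau_{k_0})$, and let $\xi=0$ if there is none. It has at most $J$ values, with $J$ independent of $n$. The sub-Gaussian bounds give
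$$P(|U-\xi|>\delta/2)\le Ce^{-cp},\tag{6.10}$$
with $c,C$ independent of $p$.

Let $U''$ be a conditionally independent copy of $U$ given $(\xi,Z_{k_1})$. Put
$$\pi_i=P(\xi=i\mid Z_{k_1}),\qquad q_i=P(\gamma\le|U-U''|\le\delta\mid\xi=i,Z_{k_1}).$$
The probability in (6.9), for $k=k_1$, is at least $E\sum_i\pi_i^2q_i$. By Cauchy–Schwarz,
$$P(\gamma\le|U-U''|\le\delta)=E\sum_i\pi_iq_i\le\Big(J\,E\sum_i\pi_i^2q_i\Big)^{1/2}\to0.$$
The bound (6.10) also holds for $U''$, and fourth moments are bounded. As $\gamma$ is arbitrary, $\Phi=E[U\mid\xi,Z_{k_1}]$ satisfies
$$\limsup_nE(U-\Phi)^2=\tfrac12\limsup_nE(U-U'')^2\le Ce^{-cp}.$$

By the Markov property, $N_k=E[\Phi\mid\mathcal F_k]$ satisfies the hypotheses of Lemma 6.3 on this range. Write $x_k=X(\tau_k)-X(\tau_{k-1})$. Orthogonality of martingale increments gives
$$\sum_{k=k_0+1}^{k_1}E\big(x_k-(N_k-N_{k-1})\big)^2\le E(U-\Phi)^2.$$
Apply Lemma 6.3 and Chebyshev's inequality, and sum over the $p$ ranges:
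$$\limsup_n\frac1K\sum_{k\le TK}P(|x_k|>2\eta h,\ Q_k(s))\le\frac{Cpe^{-cp}}{\eta^2}.$$
Letting $p\to\infty$ shows that the left side is zero.

*Step 4: the sum does move.* We have
$$x_k/h=s\,m^{-1/2}\sum\epsilon_t+m^{-1/2}\sum(\sigma_t-s)\epsilon_t,$$
with sums over block $k$. The first term is $N(0,s^2)$. By (6.7),
$$P(|x_k|\le2\eta h,\ Q_k(s))\le C\eta+\frac{C\log n}{\eta^2m}.$$
Thus $\limsup K^{-1}\sum_kP(Q_k(s))\le1-T+C\eta$. Let $\eta\downarrow0$ and $T\uparrow1$. ∎

### 6.4 Preparation: a model that stores its own sum

**Lemma 6.5.** Fix $\nu>0$, and let $\mathcal M_n$ be finite sets with $\log|\mathcal M_n|=(\frac12+o(1))\log n$. For large $n$ there are $\ell=O(\log n)$ and a Borel decoder $\mathrm{dec}:[0,\infty)^\ell\to\mathcal M_n$ with the following property.

For each $w\in\mathcal M_n$ and $s\in\{\underline\sigma,\overline\sigma\}$, there is a rule choosing $\sigma_i\in\{\underline\sigma,\overline\sigma\}$ from $|Y_1|,\dots,|Y_{i-1}|$ such that
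$$P\big(\mathrm{dec}(|Y_1|,\dots,|Y_\ell|)\ne w\big)\le n^{-3},\qquad E\sum_{i=1}^\ell D(\sigma_i\|s)\le\frac{1+\nu}2\log n.$$
The decoder does not depend on $s$.

*Proof.* We use a cheap first segment and a reliable second segment.

*First segment.* Let $s'$ be the other endpoint of $\Sigma$. Regard $s,s'$ as the inputs $0,1$ of the channel with output $|Y|$, and let $P_0,P_1$ be the output laws. Their relative entropy is $\mathrm{KL}(P_1\|P_0)=D(s'\|s)$. Since
$$\mathcal I(\beta)\ge\beta\,\mathrm{KL}\big(P_1\,\|\,(1-\beta)P_0+\beta P_1\big),$$
lower semicontinuity gives $\liminf_{\beta\downarrow0}\mathcal I(\beta)/\beta\ge D(s'\|s)$.

We may therefore fix $\beta,\beta',R_0$ in (K3) with $\beta'D(s'\|s)/R_0<1+\nu/2$. The resulting code for $\mathcal M_n$ has length $\lceil R_0^{-1}\log|\mathcal M_n|\rceil$ and maximal error probability $o(1)$. Every word has
$$\sum_iD(\sigma_i\|s)\le\tfrac12(1+\nu/2+o(1))\log n.$$
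Construct such a code for each $s$. Pad the two codes to a common length, each with its own symbol $s$.

*Second segment.* Let $l=\lceil A\log n\rceil$. By Hoeffding's inequality, a Hamming ball of radius $l/4$ in $\{\underline\sigma,\overline\sigma\}^l$ has at most $2^le^{-l/8}$ points. For large $A$, a greedy choice gives $|\mathcal M_n|+2$ words at mutual distance at least $l/4$. We start it with the two constant words and assign the other words to the messages.

Put $\beta_0=\int\sqrt{p_{\underline\sigma}p_{\overline\sigma}}<1$. Maximum likelihood decoding depends only on absolute values. By the union and Bhattacharyya bounds, its error probability is at most $(|\mathcal M_n|+2)\beta_0^{l/4}$. This is at most $n^{-3}$ for large $A$.

*The rule.* Send $w$ in the first segment, using the code for $s$. If its output decodes correctly, send the constant word $s$ in the second segment. Otherwise send the word assigned to $w$.

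The decoder reads the second segment first. A constant word tells it which code to apply to the first segment, and any other word gives the message directly. An error therefore requires an error in the second segment. That segment contributes to $\sum D(\sigma_i\|s)$ only with probability $o(1)$, so its expected contribution is $o(\log n)$. ∎

**Proposition 6.6.** If $\varphi\in C^3_{\mathrm{pol}}$ and $\log n\ll m=n^{o(1)}$, then
$$\mathcal E_{n,m}[\varphi]\ge u^{\theta_n}(0,0)-o(\theta_n).$$

*Proof.* Write $\theta=\theta_n$ and $g=m^{-1/\alpha}$. Let $[x]$ be the nearest point of $g\mathbb Z$ to $x$, with ties broken toward zero, so that rounding is odd. Apply Lemma 6.5 to
$$\mathcal M_n=g\mathbb Z\cap[-\sqrt n\log n,\sqrt n\log n].$$
Put $L=m-\ell$, which exceeds $\ell$ for large $n$. Period $j\ge0$ consists of the dates $jL+1,\dots,(j+1)L$. Its first $\ell$ dates form its *frame*, and $S_j$ denotes the sum of its observations. The construction stops at date $n$.

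*Step 1: an auxiliary model with full memory.* Define
$$w_0=0,\qquad w_{j+1}=w_j+[S_j],\qquad a_j=u^\theta_{xx}(jL/n,w_j/\sqrt n).$$
In frame $j$, use the rule of Lemma 6.5 for $(w_j,s(a_j))$, sending $0$ instead if $w_j\notin\mathcal M_n$. In the rest of the period, use volatility $s(a_j)$.

Given the earlier periods, reversing all noise signs in period $j$ leaves its volatilities unchanged and reverses $S_j$. The rounding errors $[S_j]-S_j$ are therefore martingale differences bounded by $g$. By Azuma's inequality, $w_j/\sqrt n-X(jL/n)$ is sub-Gaussian with variance proxy at most $g^2$.

Now (6.5) and Lemma 6.1 give
$$E\varphi(X(1))-u^\theta(0,0)=\frac1n\sum_{j<\lfloor n/L\rfloor}E\sum_{t\in\text{period }j}H_\theta(\sigma_t,a_j)+O(h^\alpha+g^\alpha).$$
The error is $o(\theta)$, because $h^\alpha=n^{-\alpha/2+o(1)}$ and $g^\alpha=1/m$.

By the equality case of (6.4) and Lemma 6.5, the inner sum has conditional expectation, given the earlier periods, at least
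$$\tfrac12\kappa(a_j)|a_j|\big(L\theta-(1+\nu)m\theta\big)=-\tfrac12\kappa(a_j)|a_j|\,\theta\,(\nu m+\ell).$$
Since $E|a_j|\le C$ and $\ell=o(m)$, we obtain
$$E\varphi(X(1))\ge u^\theta(0,0)-C\nu\theta-o(\theta),\tag{6.11}$$
with $C$ independent of $\nu$.

*Step 2: implementation with a window.* During frame $j\ge1$, the window contains all of period $j-1$ and the elapsed part of frame $j$. At these dates, replace $w_j$ in the rule by $\mathrm{dec}(\text{frame }j-1)+[S_{j-1}]$. During the rest of period $j$, the window contains frame $j$, and we replace $w_j$ by $\mathrm{dec}(\text{frame }j)$. Period $0$ uses $w_0=0$. This defines a model in $\mathcal L_{n,m}$.

Drive both models with the same noise. By induction on the date, they coincide whenever, in the auxiliary model, every $w_j$ lies in $\mathcal M_n$ and every completed frame decodes correctly. The exceptional event has probability at most
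$$Cne^{-c\log^2n}+n\cdot n^{-3}=O(n^{-2}).$$
By Cauchy–Schwarz, the expected payoffs differ by $O(1/n)=o(\theta)$. Since $\nu$ in (6.11) is arbitrary, the claim follows. ∎

### 6.5 Proofs in Section 3.3

*Proof of Theorem 3.3(i).* Let $s$ attain the minimum defining $D_0$. Then $D_k(s)\le mD_0$. For some $\nu>0$ and all large $n$, the event $Q_k(s)$ is therefore certain in every block of every model.

Fix $r\in\mathbb N$ and dates $t_1,\dots,t_r\le n$. Put $\Phi=\prod_i\sigma_{t_i}^2$ and $N_k=E[\Phi\mid\mathcal F_k]$. The indices $k$ split into at most $r+1$ ranges on which $\{i:t_i\le km\}$ is constant. On each range, $N_k$ is the bounded product of the factors already seen, multiplied by the conditional expectation of the remaining factors. The latter is a bounded martingale and a function of $Z_k$.

Apply Lemma 6.3 with $J=1$ on each range. At most $r$ increments join different ranges. Hence, uniformly in the dates and the model,
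$$\bar\pi:=\frac1K\sum_kP(|N_k-N_{k-1}|>\eta h)\to0\qquad\text{for each }\eta>0.$$

For $\lambda\in\mathbb R$, consider the bounded martingale
$$M(\tau)=\exp\big(\mathrm i\lambda X(\tau)+\tfrac12\lambda^2\langle X\rangle_\tau\big).$$
Its increments over a block, or over the last incomplete block, have $L^4$ norm at most $Ch$. Also $\sum_kE(N_k-N_{k-1})^2\le C$. Split according to whether $|N_k-N_{k-1}|>\eta h$, and use Hölder's inequality with exponents $2,4,4$:
$$
\begin{aligned}
|E[\Phi(M(1)-1)]|&\le\sum_kE\big|(N_k-N_{k-1})(M(\tau_k)-M(\tau_{k-1}))\big|+Ch\\
&\le C(\eta+\bar\pi^{1/4}+h).
\end{aligned}
$$
The left side thus tends to zero uniformly.

Averaging over the dates gives $E[\langle X\rangle_1^r(M(1)-1)]\to0$ for each $r$; for $r=0$ the expectation is zero. Approximating $e^{-\lambda^2v/2}$ by polynomials on $[\underline\sigma^2,\overline\sigma^2]$ yields
$$Ee^{\mathrm i\lambda X(1)}-Ee^{-\lambda^2\langle X\rangle_1/2}\to0.$$
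Every weak limit of $X(1)$, along any sequence of models, is therefore a mixture of the laws $N(0,\sigma^2)$, $\sigma\in\Sigma$. Uniform moment bounds give $\limsup\mathcal E_{n,m}[\varphi]\le\hat{\mathbb E}[\varphi(W)]$. Constant volatilities give the reverse inequality. ∎

*Proof of (iii).* We have already proved (3.4), and Proposition 6.6 is the lower bound in (3.3).

For the upper bound, write $\theta=\theta_n$ and choose models within $\theta^2$ of the supremum $\mathcal E_{n,m}[\varphi]$. By the lower bound and (3.4), their regrets tend to zero. Fix $\nu\in(0,1/2)$, and put
$$Q_k=Q_k(\underline\sigma)\cup Q_k(\overline\sigma),\qquad a_k=u^\theta_{xx}(\tau_{k-1},X(\tau_{k-1})).$$
By (6.5), Lemma 6.1 and (6.4),
$$E\varphi(X(1))-u^\theta(0,0)\le\frac1{2n}\sum_{k=1}^KE\Big[\kappa(a_k)|a_k|\big(m\theta-D_k(s(a_k))\big)\Big]+O(h^\alpha).$$
Since $m\theta=\frac12\log n$, we have $m\theta-D_k(s(a_k))\le(\nu+\mathbf 1_{Q_k})\log n$. Also $Ea_k^2\le C$. The right side is therefore at most
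$$C\theta\Big(\nu+\Big(\frac1K\sum_kP(Q_k)\Big)^{1/2}\Big)+o(\theta).$$
By Proposition 6.4, this is $C\nu\theta+o(\theta)$. Let $\nu\downarrow0$. ∎

*Proof of (ii).* By (6.6), we always have $\mathcal E_{n,m}[\varphi]\le u^0(0,0)=\hat{\mathbb E}[\varphi(W^G)]$.

Suppose $m/\log n\to\infty$. Since $\mathcal E_{n,m}$ increases with $m$, we may replace $m$ by $\min\{m,\lceil\log^2n\rceil\}$. For every $\varphi\in C^3_{\mathrm{pol}}$, convergence follows from Proposition 6.6 and the upper bound in (3.4). Mollification and uniform moment bounds extend it to $C_{\mathrm{l.Lip}}$.

Conversely, suppose that convergence holds and $m\le C\log n$ along a subsequence. Along it, choose models with $R_n\to0$. Choose $c_n\to\infty$ with $c_n\le\log n$ and $c_nR_n\to0$. For large $n$, these models also belong to $\mathcal L_{n,m'}$ with $m'=\lceil c_n\log n\rceil$. Form blocks of length $m'$, and define $a_k$ as above with $\theta=0$.

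Choose $T<1$ such that $u^0_{xx}$ is not identically zero on $(0,T)\times\mathbb R$. By continuity and Lemma 6.2, there is $c>0$ such that $P(|a_k|\ge c)\ge c$ for at least $cK$ indices with $\tau_k\le T$. Apply (6.6), Lemma 6.1 and (6.4), and then Proposition 6.4 with $\nu=1/4$. For some $c'>0$ and large $n$,
$$R_n\ge\frac1{2n}\sum_{\tau_k\le T}E\big[\kappa(a_k)|a_k|D_k(s(a_k))\big]-O(h^\alpha)\ge c'\,\frac{\log n}{m'}.$$
This contradicts $c_nR_n\to0$. ∎

All of these arguments apply unchanged along a subsequence of $n$.
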